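# A Holley–Stroock Principle for Hessian-Free High-Resolution Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded perturbation of the potential, however rough, changes the convergence rate of overdamped Langevin dynamics by at most a constant factor. Guarantees of acceleration by momentum, in contrast, rely on derivative bounds. This work asks how much roughness the acceleration of Hessian-Free High-Resolution (HFHR) dynamics can tolerate. Let $\alpha>0$ be the high-resolution coefficient and $\gamma$ the friction. For any target with a Poincaré inequality, we prove that a measurable perturbation of oscillation $a\le1$ multiplies the relaxation time by $O(1+a^2/(\alpha\gamma))$. For every smooth log-concave target with spectral gap $m$, and $\alpha\le1/\sqrt m$, the worst such perturbation gives a relaxation time of order $1/\sqrt m+a^2/(\alpha m)$ at the best friction. We also find the leading constant. With the parameters inherited from Nesterov's method, acceleration survives exactly up to $a\asymp\kappa^{-1/4}$, where $\kappa$ is the condition number. The principle extends to Lipschitz changes of variables and, when the unperturbed dynamics is hypercontractive, to relative entropy. No constant depends on the dimension.

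## 1 Introduction

Two useful properties of a sampling dynamics are speed on ill-conditioned targets and insensitivity to small changes of the target. Overdamped Langevin dynamics (OLD) has the second. By the lemma of Holley & Stroock (1987), adding a function of oscillation $a$ to the potential changes its spectral gap and its log-Sobolev constant by a factor of at most $e^a$. No derivative of the perturbation enters. This is why results for convex potentials extend to landscapes with many shallow wells.

Momentum provides the first property. For a convex potential on which OLD has rate $m$, underdamped Langevin dynamics (ULD) attains a rate of order $\sqrt m$. This is known in $L^2$ (Cao et al., 2023; Eberle & Lörler, 2024; Fan et al., 2026) and in relative entropy (Lu, 2026). The proofs need control of the Hessian, which a ripple of arbitrarily small height can destroy.

Li, Zha & Tao (2022) derived HFHR dynamics from the high-resolution description of Nesterov's method (Shi et al., 2022). It adds to ULD a gradient correction and a matching noise in the position, both governed by a coefficient $\alpha$. They analyzed it for strongly convex potentials. They also tested it on $x^2/2+\sin(10x)/10$, which their theory does not cover. Later analyses (Wang et al., 2026; Lv et al., 2026) go beyond strong convexity but still assume bounds on derivatives.

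This paper asks whether **the acceleration of HFHR obeys a Holley–Stroock lemma**. The usual proof cannot show this. It compares the symmetric parts of two generators, and the acceleration comes from the antisymmetric part.

The answer is yes, and the cost can be described precisely: roughness of height $a$ acts, at worst, like an extra friction of about $a^2/(4\alpha)$. The reason is that for $\alpha>0$ the whole generator is given by a bounded bilinear form with constant coefficients. The potential appears only in the measure against which this form is integrated.

After some background, we define HFHR for potentials with no regularity (Sec. 4). We then state the perturbation principle (Thm. 5.1) and a lower bound valid for every potential (Thm. 5.2). The two match on log-concave targets (Cor. 5.4). Thm. 5.5 treats changes of variables and relative entropy. Sec. 6 works out three cases, and the appendices contain the proofs.

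The main contribution is a comparison principle that preserves the accelerated rate, together with its sharpness. To our knowledge, it gives the first accelerated rates for a Langevin-type dynamics that are uniform over a sup-norm neighborhood of a convex potential.

## 2 Background: HFHR Dynamics and Rough Potentials

Let $\mu\propto e^{-f}$ be the target on $\mathbb R^d$, let $\nu$ be the standard Gaussian, and let $\pi=\mu\otimes\nu$. HFHR dynamics is
$$
dq=(p-\alpha\nabla f(q))\,dt+\sqrt{2\alpha}\,dW,\qquad dp=(-\gamma p-\nabla f(q))\,dt+\sqrt{2\gamma}\,dB. \tag{1}
$$
It preserves $\pi$, and $\alpha=0$ gives ULD.

Two kinds of estimate apply to a rippled convex potential.

The first uses curvature. If $\nabla^2f\succeq-\Lambda I$, the relaxation time of tuned ULD is $O((\sqrt m+\sqrt\Lambda)/m)$ (Cao et al., 2023; Fan et al., 2026). This bound diverges as the wavelength of the ripple shrinks.

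The second uses only the symmetric part of the generator of (1). It gives the relaxation time $\max\{1/(\alpha m),1/\gamma\}$. This bound is stable under bounded perturbations but shows no acceleration. The same is true of comparisons between a non-reversible process and its reversible part through a sector condition (Komorowski et al., 2012; Gaudillière & Landim, 2014). We use the sector condition to compare two non-reversible processes with each other.

That fine structure slows a diffusion is a classical fact of homogenization (Zwanzig, 1988; Pavliotis & Stuart, 2008). Plecháč & Simpson (2020) study its effect on Metropolis samplers. Our lower bound borrows layered media and oscillating test functions from that theory.

## 3 Notations and Conditions

Throughout, $\alpha,\gamma>0$ and
$$K=\sqrt{1+\frac1{\alpha\gamma}}.$$
We write $\operatorname{osc}w=\sup w-\inf w$. The letters $c_0$ and $C$ denote positive absolute constants. Unmarked norms and inner products are those of complex $L^2(\pi)$, linear in the first argument. The mean-zero subspace is $L^2_0(\pi)$. The space $H^1(\pi)$ consists of the functions in $L^2(\pi)$ whose weak gradient is in $L^2(\pi)$.

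**Assumption 3.1.** The potential $f$ is measurable and locally bounded, $e^{-f}$ is integrable, and
$$m:=\inf_\varphi\frac{\int|\nabla\varphi|^2d\mu}{\operatorname{Var}_\mu\varphi}>0.$$

This assumption is in force everywhere. It is preserved by bounded perturbations of $f$ and by bi-Lipschitz images of $\mu$.

## 4 The Construction of HFHR Dynamics for Rough Potentials

For $\xi=(\xi_q,\xi_p)$ and $\zeta=(\zeta_q,\zeta_p)$ in $\mathbb C^{2d}$, put
$$
b(\xi,\zeta)=\alpha\,\xi_q\cdot\bar\zeta_q+\gamma\,\xi_p\cdot\bar\zeta_p+\xi_p\cdot\bar\zeta_q-\xi_q\cdot\bar\zeta_p,\qquad |\xi|_D^2=\alpha|\xi_q|^2+\gamma|\xi_p|^2 .
$$
Suppose first that $f$ is smooth, and let $\mathcal L$ be the generator of (1). Integrate $p\cdot\nabla_q$ by parts in $p$, and $\nabla f\cdot\nabla_p$ by parts in $q$. The mixed second derivatives cancel, leaving
$$
-\langle\mathcal Lu,v\rangle=\mathcal B(u,v):=\int b(\nabla u,\nabla v)\,d\pi. \tag{2}
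$$
This is the divergence form underlying the recipe of Ma et al. (2015). Write $\mathcal E(u)=\operatorname{Re}\mathcal B(u,u)=\int|\nabla u|_D^2\,d\pi$.

In the coordinates $(\sqrt\alpha\,\xi_q,\sqrt\gamma\,\xi_p)$, the matrix of $b$ is $I+(\alpha\gamma)^{-1/2}J$, with $J$ orthogonal and antisymmetric. Hence
$$
|b(\xi,\zeta)|\le K|\xi|_D|\zeta|_D,\qquad |\operatorname{Im}b(\xi,\xi)|\le(\alpha\gamma)^{-1/2}|\xi|_D^2. \tag{3}
$$
No such bound holds at $\alpha=0$.

Formula (2) contains no derivative of $f$, so we take it as the definition of HFHR under Assumption 3.1. By (3), $\mathcal B$ is a closed sectorial form on $H^1(\pi)$. It therefore generates an analytic contraction semigroup $P_t=e^{t\mathcal L}$.

For real $u$ we have $\mathcal B(u^+,u^-)=0$, and also $\mathcal B(1,\cdot)=\mathcal B(\cdot,1)=0$. So $P_t$ and $P_t^*$ are Markov operators preserving $\pi$ (Ouhabaz, 2005, Chs. 1–2; Ma & Röckner, 1992). If $\nabla f$ is locally Lipschitz, uniqueness for the martingale problem identifies $P_t$ with the semigroup of (1).

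We measure speed by the **relaxation time**
$$
\tau(f)=\tau_{\alpha,\gamma}(f)=\sup_{\omega\in\mathbb R}\big\|(i\omega-\mathcal L)^{-1}\big\|_{L_0^2(\pi)}.
$$
It is finite because $\mathcal E(u)\ge\min\{\alpha m,\gamma\}\|u\|^2$ on $L^2_0(\pi)$.

Wei (2021) proved that a strongly continuous contraction semigroup on a Hilbert space, whose resolvent is bounded by $\tau$ on the imaginary axis, has norm at most $e^{\pi/2-t/\tau}$. Here $\pi/2$ is the number. Thus
$$
\|P_t\|_{L^2_0(\pi)}\le5e^{-t/\tau}. \tag{4}
$$
Conversely, $\tau\le\int_0^\infty\|P_t\|_{L_0^2(\pi)}dt$. The first time at which $\|P_t\|_{L^2_0(\pi)}\le1/e$ therefore lies between $\tau/2$ and $3\tau$.

## 5 Theoretical Analysis of HFHR under Perturbations

### 5.1 Bounded Perturbations of a General Potential

Our first result needs neither convexity nor continuity.

**Theorem 5.1.** If $w$ is measurable and $\operatorname{osc}w\le a$, then
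$$
\tau(f+w)\le e^{a}\big(1+K\tanh(a/2)\big)^2\,\tau(f).
$$

The factor $e^a$ is the classical one. The second factor tends to $1$ as $a\to0$, and it stays bounded as long as $a\lesssim\sqrt{\alpha\gamma}$. The next result shows that it describes a real effect.

**Theorem 5.2.** For every $f$ and every $a\ge0$,
$$
\sup_{\operatorname{osc}w\le a}\tau(f+w)\ \ge\ \frac{\gamma+\alpha^{-1}\sinh^2(a/2)}{m(1+\alpha\gamma)}. \tag{5}
$$
Moreover, tuning the friction after seeing the perturbation does not remove the loss:
$$
\sup_{\operatorname{osc}w\le a}\ \inf_{\gamma>0}\ \tau_{\alpha,\gamma}(f+w)\ \ge\ \frac{\sinh^2(a/2)}{\alpha m}. \tag{6}
$$

The perturbations in the proof oscillate rapidly across the level sets of a slow mode of OLD.

As a check, take $a=0$ in (5). It says that $1/\tau$ never exceeds $m/\gamma+m\alpha$. This has the same form as the exponent that Li et al. (2022, Thm. 5.1) obtain at large friction, where $m$ is the strong convexity constant.

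### 5.2 The Sharp Law for Log-Concave Targets

To apply Thm. 5.1 we need the unperturbed rate. The next estimate is an ingredient, and we do not claim its order as new. Its proof uses the test function of Dolbeault et al. (2015), in the unshifted form of Fan et al. (2026), within a resolvent argument (cf. Bernard et al., 2022). We include it because we need the coefficient $1$ in front of $\gamma/m$.

**Proposition 5.3.** For every $f$, $\tau(f)\ge(m+\alpha^2m^2)^{-1/2}$. If $f$ is $C^\infty$ and convex, then
$$
\tau(f)\le\frac\gamma m+\frac6{\sqrt m}+\frac4\gamma+\alpha .
$$

**Corollary 5.4.** Let $f$ be $C^\infty$ and convex, $0\le a\le1$ and $\alpha\sqrt m\le1$. Suprema below are over $\operatorname{osc}w\le a$.

(i) If $\sqrt m\le\gamma\le1/\alpha$, then
$$
\frac18\cdot\frac{\gamma+a^2/\alpha}{m}\le\sup_w\tau(f+w)\le66\cdot\frac{\gamma+a^2/\alpha}{m}.
$$

(ii) Both $\inf_\gamma\sup_w\tau(f+w)$ and $\sup_w\inf_\gamma\tau(f+w)$ lie between $1/8$ and $66$ times
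$$
\frac1{\sqrt m}+\frac{a^2}{\alpha m}.
$$

(iii) If $a\to0$ and $a^2/(\alpha\sqrt m)\to\infty$, both quantities in (ii) equal $(1+o(1))\,a^2/(4\alpha m)$, uniformly in $f$ and $d$.

These statements hold for each convex $f$ separately. The rate $\sqrt m$ survives all perturbations of height $a$ if and only if $a^2\lesssim\alpha\sqrt m$. Above this threshold, HFHR still beats the coercive bound $1/(\alpha m)$ by a factor of order $a^{-2}$.

### 5.3 Changes of Variables and Relative Entropy

In high dimension, two limitations of Thm. 5.1 matter. Perturbations that affect every coordinate usually have oscillation growing with $d$. Also, $L^2$ estimates lose a factor of $d$ from a cold start. The next theorem addresses both.

**Theorem 5.5.** Let $0<a\le1/2$. Suppose $\operatorname{osc}w\le a$, and let $\Phi:\mathbb R^d\to\mathbb R^d$ be such that $\Phi-\mathrm{id}$ is $a$-Lipschitz. Let $\mu'\propto e^{-f'}$ be the image under $\Phi$ of the probability measure proportional to $e^{-f-w}$. Put $\pi'=\mu'\otimes\nu$ and $F=1+a^2/(\alpha\gamma)$.

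(i) $\tau(f')\le CF\,\tau(f)$.

(ii) Suppose the unperturbed semigroup satisfies $\|P_{T_0}\|_{L^2(\pi)\to L^4(\pi)}\le1$. Then the law $\rho_t$ of HFHR with potential $f'$ satisfies
$$
\mathrm{KL}(\rho_t\,|\,\pi')\le2\exp\Big(-\frac{c_0\,t}{FT_0}\Big)\,\mathrm{KL}(\rho_0\,|\,\pi').
$$

For reversible diffusions, hypercontractivity is equivalent to a log-Sobolev inequality. Part (ii) is thus the counterpart of the original Holley–Stroock lemma.

**Corollary 5.6.** In Thm. 5.5, let $\mu$ be any nondegenerate Gaussian, with largest variance $1/m$. Let $\gamma=\sqrt m$ and $\alpha\sqrt m\le1$. Then
$$
\mathrm{KL}(\rho_t\,|\,\pi')\le2\exp\Big(-\frac{c_0\,t}{m^{-1/2}+a^2/(\alpha m)}\Big)\,\mathrm{KL}(\rho_0\,|\,\pi').
$$
Over this class of perturbations, the exponent is optimal up to the value of $c_0$.

## 6 Case Studies

### 6.1 Nesterov's Own Parameters

Li et al. (2022, Sec. 4) rewrite Nesterov's method, with learning rate $s$ and momentum coefficient $c$, using $\alpha=\sqrt{s/c}$ and $\gamma=(1-c)/\sqrt{cs}$. For these values,
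$$K=(1-c)^{-1/2}.$$
The tolerance to roughness is therefore set by the momentum coefficient alone.

Let $f$ be as in Cor. 5.4, with $L$-Lipschitz gradient and $\kappa=L/m\ge9$. Take the usual $s=1/L$ and $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\alpha\asymp L^{-1/2}$ and $\gamma\asymp\sqrt m$, and Cor. 5.4(i) gives
$$
\sup_{\operatorname{osc}w\le a}\tau(f+w)\asymp\frac{1+a^2\sqrt\kappa}{\sqrt m}\qquad(a\le1).
$$
Full acceleration persists up to $a\asymp\kappa^{-1/4}$. At $a\asymp1$ the worst case has the overdamped order $1/(\alpha m)$.

### 6.2 A Rippled Quadratic

Consider the potential $mx^2/2+(a/2)\sin(x/\epsilon)$. The test case of Li et al. has $m=1$, $a=1/5$ and $\epsilon=1/10$. With $\alpha=1$ and $\gamma=2$, Thm. 5.1 puts its relaxation time within a factor $1.54$ of the Gaussian one. The same holds for every $\epsilon$.

For an ill-conditioned version, take $\alpha=1$, $\gamma=\sqrt m$ and $a=m^{1/4}$, with $m$ small. Cor. 5.4 gives $\tau\le132/\sqrt m$ for every $\epsilon$. Once $\epsilon\lesssim\sqrt a$, neither estimate of Sec. 2 is better than order $1/m$.

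### 6.3 A Discontinuous Target in High Dimension

Let $\mu'$ be the image of a Gaussian under a residual layer
$$\Phi(q)=q+aW_2\,\mathrm{ReLU}(W_1q+z),\qquad\|W_1\|,\|W_2\|\le1,\quad a\le1/2.$$
Its potential is in general discontinuous and at infinite sup-distance from the Gaussian potential. Cor. 5.6 still gives entropy decay at a rate of order $\sqrt m$ whenever $a^2\le\alpha\sqrt m\le1$. The dimension and the width of the layer do not affect the rate.

## 7 Conclusion and Discussion

The high-resolution correction makes acceleration stable under perturbations with no regularity. On log-concave targets, the worst-case cost of roughness of height $a$ is that of an extra friction of order $a^2/\alpha$. This gives a rule for choosing the parameter: to keep the rate $\sqrt m$, take $\alpha\gtrsim a^2/\sqrt m$.

Three matters are left open.

1. All results are in continuous time. A discretization for rough potentials would have to avoid $\nabla w$, and we claim no iteration complexity.
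2. We verify the hypothesis of Thm. 5.5(ii) at the accelerated time scale only for Gaussian $\mu$. For perturbations of other log-concave targets, our accelerated rates are in $L^2$.
3. The extremal perturbations have vanishing wavelength. Under a Hölder bound on $w$ the cost should be smaller, and we do not know its sharp form.

## A Proofs for Bounded Perturbations

Put $\theta=\tanh(a/2)$, so that $(1+\theta)/(1-\theta)=e^a$. If $\operatorname{osc}w\le a$, some constant multiple $r$ of $e^{-w}$ satisfies $|r-1|\le\theta$. A subscript $r$ means that $\pi$ is replaced by $r\pi$. The total mass of $r\pi$ affects neither the generator nor operator norms, and $H^1(r\pi)=H^1(\pi)$.

### A.1 Proof of Theorem 5.1

Write $\tau=\tau(f)$. Let $u$ and $g$ have mean zero under $r\pi$ and solve the perturbed resolvent equation
$$
\mathcal B_r(u,\phi)+i\omega\langle u,\phi\rangle_r=\langle g,\phi\rangle_r\qquad\text{for all }\phi\in H^1(\pi). \tag{7}
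$$
Normalize so that $\|u\|_r=1$ and $\|g\|_r=1/t$. We must bound $t$.

Take $\phi=u$ and put $z=\langle g,u\rangle_r$. The real and imaginary parts of (7), with (3), give
$$
\mathcal E_r(u)=\operatorname{Re}z\le\frac1t,\qquad|\omega|\le|\operatorname{Im}z|+\frac{\operatorname{Re}z}{\sqrt{\alpha\gamma}}\le K|z|\le\frac Kt. \tag{8}
$$

Let $u_0=u-\int u\,d\pi$ and $N=\|u_0\|$. Since $u$ is centered under $r\pi$, we have $1\le\|u_0\|_r^2\le(1+\theta)N^2$.

Let $v\in L^2_0(\pi)$ solve the *unperturbed adjoint* equation
$$
\mathcal B(\phi,v)+i\omega\langle\phi,v\rangle=\langle\phi,u_0\rangle\qquad\text{for all }\phi\in H^1(\pi). \tag{9}
$$
Then $\|v\|\le\tau N$. Taking $\phi=v$ gives $\mathcal E(v)\le\tau N^2$.

Now take $\phi=u$ in (9) and $\phi=v$ in (7), and subtract:
$$
N^2=\langle g,v\rangle_r+\int(1-r)\big[b(\nabla u,\nabla v)+i\omega u\bar v\big]d\pi. \tag{10}
$$
We have $|1-r|\le\theta\sqrt{r/(1-\theta)}$. By (3), (8) and Cauchy–Schwarz,
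$$
N^2\le\sqrt{1+\theta}\,\frac\tau tN+\frac{\theta K}{\sqrt{1-\theta}}\Big(\sqrt{\frac\tau t}+\frac\tau t\Big)N .
$$
Multiply by $\sqrt{1+\theta}/N$, and set $y=e^{a/2}\sqrt{\tau/t}$ and $\delta=\theta K$. Since $1+\theta\le e^a$, we get $1\le y^2+\delta(y+y^2)$. This factors as
$$(y+1)\big((1+\delta)y-1\big)\ge0.$$
Hence $y\ge1/(1+\delta)$, that is, $t\le e^a(1+\delta)^2\tau$. ∎

### A.2 Proof of Theorem 5.2

**The perturbation.** Fix $\tilde m>m$. Choose a smooth bounded $\varphi$ with bounded gradient such that
$$\operatorname{Var}_\mu\varphi=1,\qquad\int|\nabla\varphi|^2d\mu\le\tilde m,\qquad\nabla\varphi\ne0\ \text{a.e.}$$
To find one, take a near-minimizer in $C_c^\infty$, which is dense in $H^1(\mu)$. Add $\eta\arctan q_1$ with $\eta$ small, and normalize. The critical sets for different $\eta$ are disjoint, so all but countably many of them are null.

Let $\chi$ be the $1$-periodic square wave with values $\pm1$ and mean zero, and let $X(s)=\int_0^s\chi$. Set
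$$\chi_\epsilon=\chi(\varphi/\epsilon),\qquad r=1+\theta\chi_\epsilon,\qquad w_\epsilon=-\log r.$$
Then $\operatorname{osc}w_\epsilon\le a$.

The fields $\chi_\epsilon\nabla\varphi=\nabla[\epsilon X(\varphi/\epsilon)]$ are uniformly bounded and tend to zero as distributions. Since $\nabla\varphi\neq0$ a.e., it follows that
$$
\chi_\epsilon\rightharpoonup0\quad\text{weakly-* in }L^\infty\text{ as }\epsilon\to0. \tag{11}
$$

**The test function.** For a constant $c$ to be chosen, let $\psi=\varphi-c\,\epsilon X(\varphi/\epsilon)$. Then $\nabla\psi=(1-c\chi_\epsilon)\nabla\varphi$. Let $g$ be $\psi$ centered under $r\pi$. Since $\psi\to\varphi$ uniformly, (11) gives $\|g\|_r\to1$.

Allow the friction $\gamma_\epsilon$ to depend on $\epsilon$. Consider any sequence $\epsilon\to0$ along which $\tau_\epsilon=\tau_{\alpha,\gamma_\epsilon}(f+w_\epsilon)$ has a finite limit $\tau_\infty$. If there is none, there is nothing to prove.

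Let $u$ be the centered solution of (7) with $\omega=0$. It is real and satisfies
$$\|u\|_r\le\tau_\epsilon\|g\|_r,\qquad\mathcal E_r(u)\le\tau_\epsilon\|g\|_r^2.$$
Put $j(q)=\int\nabla_pu\,d\nu=\int pu\,d\nu$. Test (7) with $\psi$ and use $r(1-c\chi_\epsilon)=(1-c\theta)+(\theta-c)\chi_\epsilon$:
$$
\|g\|_r^2=\alpha\!\int\! r\,\nabla_qu\cdot\nabla\psi\,d\pi+(1-c\theta)\!\int\!\nabla_pu\cdot\nabla\varphi\,d\pi+(\theta-c)\!\int\!\chi_\epsilon\,j\cdot\nabla\varphi\,d\mu. \tag{12}
$$

**The limit.** By Bessel's inequality, $\|j\|\le\|u\|$ and $\|\nabla j\|\le\|\nabla_qu\|$. So $j$ is bounded in $H^1(\mu)$, whatever $\gamma_\epsilon$ is. Apply Rellich's theorem on balls and Cauchy–Schwarz outside them. This shows that the functions $j\cdot\nabla\varphi$ form a precompact set in $L^1(\mu)$. By (11), the last term of (12) tends to zero.

The square of the sum of the other two terms is at most
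$$
\mathcal E_r(u)\int\Big[\alpha r(1-c\chi_\epsilon)^2+\frac{(1-c\theta)^2}{\gamma_\epsilon\,r}\Big]|\nabla\varphi|^2d\mu. \tag{13}
$$
By (11) and $\chi_\epsilon^2=1$, we have $r(1-c\chi_\epsilon)^2\rightharpoonup1+c^2-2c\theta$ and $1/r\rightharpoonup1/(1-\theta^2)$.

For (5), let $\gamma_\epsilon=\gamma$. Write $\beta=1-\theta^2$ and $c=\theta+x$. Then
$$
1\le\tau_\infty\tilde m\Big[\alpha\beta+\alpha x^2+\frac{(\beta-x\theta)^2}{\gamma\beta}\Big].
$$
Put $\gamma_a=\gamma+\theta^2/(\alpha\beta)=\gamma+\alpha^{-1}\sinh^2(a/2)$. The minimum of the bracket over $x$ is
$$\alpha\beta+\frac\beta{\gamma_a}=\frac{1+\beta\alpha\gamma}{\gamma_a}\le\frac{1+\alpha\gamma}{\gamma_a}.$$
Letting $\tilde m\downarrow m$ proves (5).

For (6), assume $a>0$. Choose $\gamma_\epsilon$ so that $\tau_\epsilon$ is within $\epsilon$ of its infimum over the friction, and take $c=1/\theta$. The term of (13) containing $\gamma_\epsilon$ vanishes, and we obtain
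$$1\le\tau_\infty\tilde m\,\alpha(\theta^{-2}-1)=\frac{\tau_\infty\tilde m\,\alpha}{\sinh^2(a/2)}.$$
Again let $\tilde m\downarrow m$. ∎

## B Proofs for Log-Concave Targets

### B.1 Proof of Proposition 5.3

Let $A$ be the self-adjoint operator of the form $\int|\nabla\varphi|^2d\mu$.

The lower bound follows the argument for lifts of Eberle & Lörler (2024). If $\varphi=\varphi(q)$ is in the domain of $A$, then (2) gives $\mathcal L\varphi=p\cdot\nabla\varphi-\alpha A\varphi$. Hence
$$\|\mathcal L\varphi\|^2=\langle A\varphi,\varphi\rangle+\alpha^2\|A\varphi\|^2.$$
Take $\varphi$ in the spectral subspace of $[m,m+\eta]$ and let $\eta\downarrow0$.

For the upper bound we use the integrated Bochner inequality. For smooth convex $f$ and $\varphi$ in the domain of $A$, it states that $\int|\nabla^2\varphi|_{\rm HS}^2\,d\mu\le\|A\varphi\|^2$ (Bakry et al., 2014, Ch. 3).

Let $(i\omega-\mathcal L)u=g$ in $L^2_0(\pi)$. Define
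$$
h=\int u\,d\nu,\qquad j=\int\nabla_pu\,d\nu,\qquad P=\|\nabla_pu\|,\qquad Z=\alpha\|\nabla_qu\|+\Big(1+\frac\gamma{\sqrt m}\Big)P+\frac{\|g\|}{\sqrt m}.
$$
Then $\|j\|\le P$. Let $\varphi=A^{-1}h$, so that $\|\nabla\varphi\|\le\|h\|/\sqrt m$ and $\|\nabla^2\varphi\,p\|\le\|h\|$.

Testing the equation with $p\cdot\nabla\varphi$ gives
$$
\|h\|^2=\langle\alpha\nabla_qu+\nabla_pu,\nabla^2\varphi\,p\rangle+(\gamma+i\omega)\langle j,\nabla\varphi\rangle-\langle g,p\cdot\nabla\varphi\rangle.
$$
Hence $\|h\|^2\le Z\|h\|+|\omega\langle j,\nabla\varphi\rangle|$.

Let $\zeta\in H^1(\mu)$ be the centered function whose gradient is the orthogonal projection of $j$ onto gradients. Then $\|\nabla\zeta\|\le P$ and $\langle h,\zeta\rangle=\langle\nabla\varphi,j\rangle$. Testing with $\zeta$ gives
$$
i\omega\langle\nabla\varphi,j\rangle=\langle g,\zeta\rangle-\langle\alpha\nabla_qu+\nabla_pu,\nabla\zeta\rangle,
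$$
and the right side has modulus at most $ZP$.

By the Gaussian Poincaré inequality,
$$\|u\|^2-P^2\le\|h\|^2\le Z(\|u\|+P),$$
so $\|u\|\le Z+P$.

Put $S=\alpha+(2+\gamma/\sqrt m)^2/\gamma$ and $t=\|u\|/\|g\|$. Since $\mathcal E(u)\le\|g\|\|u\|$, Cauchy–Schwarz yields
$$t\le\sqrt{St}+m^{-1/2}\le\tfrac12(S+t)+m^{-1/2}.$$
Thus $t\le S+2/\sqrt m$, which is the claimed bound. ∎

### B.2 Proof of Corollary 5.4

(i) In this range, Prop. 5.3 gives $\tau(f)\le12\gamma/m$, and $K^2\le2/(\alpha\gamma)$. By Thm. 5.1,
$$\tau(f+w)\le2e\Big(1+\frac{a^2}{2\alpha\gamma}\Big)\frac{12\gamma}m,$$
and $24e<66$. The lower bound follows from (5), using $\sinh(a/2)\ge a/2$ and $1+\alpha\gamma\le2$.

(ii) For the upper bound take $\gamma=\sqrt m$ in (i). For the lower bound, the classical Holley–Stroock lemma shows that the spectral gap for $f+w$ is at most $em$. Prop. 5.3 then gives $\tau(f+w)\ge1/(4\sqrt m)$ for all $\gamma$ and $w$. Average this with (6), and use $\sup\inf\le\inf\sup$.

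(iii) Put $R=a^2/(\alpha\sqrt m)$ and $\gamma=\sqrt{mR}$. Prop. 5.3 gives $\tau(f)\le(1+o(1))\gamma/m$. Also $\alpha\gamma=a^2/\sqrt R\to0$, and
$$K\tanh(a/2)\sim\frac a{2\sqrt{\alpha\gamma}}=\frac{R^{1/4}}2\to\infty.$$
Thm. 5.1 gives the upper bound $(1+o(1))a^2/(4\alpha m)$, and (6) matches it. ∎

## C Proofs for Changes of Variables and Relative Entropy

### C.1 Reduction to a Common Space

The map $\Phi$ is a bi-Lipschitz bijection. Pull functions back by $(q,p)\mapsto(\Phi(q),p)$, which preserves norms and entropies. Then $\pi'$ becomes $r\pi$, where $r\propto e^{-w}$ is now normalized to be a probability density. It satisfies $1/2\le r\le2$ and $|r-1|\le e^a-1\le1.3a$.

The perturbed form becomes $\mathcal B'(u,v)=\int b'(\nabla u,\nabla v)\,d\pi$, where
$$
b'(\xi,\zeta)=r\,b(G\xi,G\zeta),\qquad G=\operatorname{diag}\big((\nabla\Phi)^{-\top},I\big).
$$
Almost everywhere, $|(G-I)\xi|_D\le2a|\xi|_D$ and $\frac23|\xi|_D\le|G\xi|_D\le2|\xi|_D$. With (3) and $r\ge e^{-1/2}$, this gives
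$$
\operatorname{Re}b'(\xi,\xi)\ge\tfrac14|\xi|_D^2,\qquad|(b'-b)(\xi,\zeta)|\le12aK|\xi|_D|\zeta|_D. \tag{14}
$$
Moreover, $b'$ satisfies (3) with $|\xi|_D^2$ replaced by $\operatorname{Re}b'(\xi,\xi)$.

### C.2 Proof of Theorem 5.5(i)

Repeat Appendix A.1 with $\mathcal B'$ in place of $\mathcal B_r$. The bounds (8) still hold, so $\mathcal E(u)\le4/t$ by (14). Also $N^2\ge1/2$. Identity (10) becomes
$$
N^2=\langle g,v\rangle_r+(\mathcal B-\mathcal B')(u,v)+i\omega\int(1-r)u\bar v\,d\pi .
$$
With $y=\sqrt{\tau/t}$, it gives $1\le2y^2+34aKy+4aKy^2$. Hence $t\le C(1+aK)^2\tau$, and $(1+aK)^2\le3F$. ∎

### C.3 Proof of Theorem 5.5(ii)

Write $\Psi(x)=x\log x-x+1$. For a probability measure $\sigma$, let $\operatorname{Ent}_\sigma U=\inf_{c>0}\int c\,\Psi(U/c)\,d\sigma$. This formula shows that $\operatorname{Ent}_\pi$ and $\operatorname{Ent}_{r\pi}$ are within a factor $2$ of each other.

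Let $u_t$ be the density of the pulled-back law $\rho_t$ with respect to $r\pi$. It satisfies
$$
\int\phi\,\partial_tu_t\,r\,d\pi=-\mathcal B'(\phi,u_t). \tag{15}
$$
By truncation and lower semicontinuity of entropy, we may assume that $u_0$ lies between two positive constants. Then so does $u_t$. By analyticity, $t\mapsto u_t$ is smooth into $H^1(\pi)$ for $t>0$. This justifies the differentiations below.

Let $H(t)=\operatorname{Ent}_{r\pi}u_t$. Then
$$-H'(t)=I(t):=\int\frac{b'(\nabla u_t,\nabla u_t)}{u_t}\,d\pi.$$
Set
$$T=5T_0,\qquad\Delta=1536\,aT,\qquad\mathcal D=H(0)-H(T+\Delta).$$
We will prove
$$
H(0)\le C(1+a^2K^2)\,\mathcal D. \tag{16}
$$
Since $T+\Delta\le CT_0$ and $H$ is nonincreasing, iterating (16) gives the theorem.

The difficulty is the weight $r$ in front of the time derivative in (15). We handle it by averaging over a time window of length $\Delta$. The window is long enough to make that error small, and short enough that averaging loses little entropy.

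**Step 1: a time shift costs little.** Fix $s\in[0,\Delta]$. Put $\eta=s/T$, $\tilde u_t=u_{(1+\eta)t}$ and $\ell=\log(\tilde u_t/u_t)$. We use the standard computation of relative entropy between two Fokker–Planck flows (cf. Bogachev et al., 2016). By (15) and the sector bound for $b'$,
$$
\frac d{dt}\int\tilde u_t\,\ell\,r\,d\pi=-\int\tilde u_t\big[b'(\nabla\ell,\nabla\ell)+\eta\,b'(\nabla\ell,\nabla\log\tilde u_t)\big]d\pi\le\frac{\eta^2K^2}4I\big((1+\eta)t\big).
$$
Integrating over $[0,T]$ gives
$$
\mathrm{KL}(\rho_{T+s}\,|\,\rho_T)\le\frac{K^2\Delta^2}{4T^2}\mathcal D\le Ca^2K^2\mathcal D. \tag{17}
$$

**Step 2: averaging.** Let $k$ be the symmetric triangular probability density on $[0,\Delta]$, so that $\int|k'|=4/\Delta$. Put $U_t=\int k(s)u_{t+s}\,ds$. Then $U_t$ solves (15), and
$$
\partial_tU_t=-\int k'(s)(u_{t+s}-1)\,ds. \tag{18}
$$
By convexity and (14),
$$
\operatorname{Ent}_{r\pi}U_t\le H(0),\qquad\int_0^T\!\!\int\frac{|\nabla U_t|_D^2}{U_t}\,d\pi\,dt\le4\mathcal D. \tag{19}
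$$
The entropy of a mixture equals the average entropy of its components minus their average divergence from the mixture. That average divergence can only increase when the mixture is replaced by $\rho_T$. So (17) gives
$$
\operatorname{Ent}_{r\pi}U_T\ge H(T+\Delta)-Ca^2K^2\mathcal D=H(0)-(1+Ca^2K^2)\mathcal D. \tag{20}
$$

**Step 3: a test function from the unperturbed dynamics.** Let $n=\int U_T\,d\pi\ge1/2$, and define
$$
g=\sqrt{\frac{1+U_T/n}2},\qquad v_t=P_{T-t}\,g,\qquad J(t)=\int U_t\log v_t\,d\pi .
$$
Then $\|g\|=1$ and $v_t\ge2^{-1/2}$. Since $\log g\ge\frac14\log(U_T/n)$,
$$
J(T)\ge\tfrac14\operatorname{Ent}_\pi U_T\ge\tfrac18\operatorname{Ent}_{r\pi}U_T. \tag{21}
$$
By Jensen's inequality, the hypothesis implies $\|P_{T_0}\|_{L^b\to L^{2b}}\le1$ for every exponent $b\ge2$. Five applications give $\int v_0^{64}\,d\pi\le1$. The variational formula for entropy and (19) then give
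$$
J(0)\le\tfrac1{64}\operatorname{Ent}_\pi U_0\le\tfrac1{32}H(0). \tag{22}
$$

**Step 4: the growth of $J$.** We have $\int\phi\,\partial_tv_t\,d\pi=\mathcal B(v_t,\phi)$. Use this with $\phi=U_t/v_t$, and use (15) with $\phi=\log v_t$:
$$
J'=-\int U|\nabla\log v|_D^2\,d\pi+(\mathcal B-\mathcal B')(\log v,U)+\int(1-r)\,\partial_tU\,\log v\,d\pi .
$$
By (14) and Young's inequality, the first two terms sum to at most $36a^2K^2\int|\nabla U|_D^2/U\,d\pi$. By (19), their integral over $[0,T]$ is at most $144a^2K^2\mathcal D$.

For the third term we use three elementary inequalities:

- $xy\le\Psi(1+x)+e^y-1-y$ for $x,y\ge0$;
- $\Psi(1+|u-1|)\le\Psi(u)$ for $u\ge0$;
- $e^y-1-y\le\frac12(e^y-1)^2\le(v-1)^2$ for $y=|\log v|$ and $v\ge2^{-1/2}$.

They give
$$
\int|u_{t+s}-1|\,|\log v_t|\,d\pi\le\int\Psi(u_{t+s})\,d\pi+\|v_t-1\|^2 .
$$
The first term on the right is at most $2H(0)$. For the second, use contractivity of $P_t$ and the fact that squared Hellinger distance is at most relative entropy:
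$$
\|v_t-1\|^2\le\|g-1\|^2\le\big\|\sqrt{U_T/n}-1\big\|^2\le\frac1n\operatorname{Ent}_\pi U_T\le4H(0).
$$
By (18) and $|1-r|\le2a$, the third term of $J'$ integrates to at most
$$T\cdot2a\cdot\frac4\Delta\cdot6H(0)=\frac{H(0)}{32}.$$

Combining this with (20)–(22) gives
$$
\tfrac18\big[H(0)-(1+Ca^2K^2)\mathcal D\big]\le J(T)\le\tfrac1{16}H(0)+144a^2K^2\mathcal D,
$$
which is (16). ∎

### C.4 Proof of Corollary 5.6

For Gaussian $\mu$, the operator $P_t$ is the second quantization of its restriction $S_t$ to centered linear functions (Chojnowska-Michalik & Goldys, 1996). Nelson's theorem (1973) gives $\|P_t\|_{L^2\to L^4}\le1$ whenever $\|S_t\|\le3^{-1/2}$.

By (4), this holds at $T_0=3\tau(f)$. Prop. 5.3 gives $T_0\le36/\sqrt m$. Thm. 5.5(ii) now yields the stated decay.

For optimality, suppose the entropy decays as $2e^{-\lambda t}$ for every perturbation in the class. Apply this to initial densities $1+\epsilon h$, with $h$ bounded and centered, and let $\epsilon\to0$. The perturbed semigroup then has norm at most $\sqrt2e^{-\lambda t/2}$ on $L^2_0(\pi')$. Hence $\tau(f')\le2\sqrt2/\lambda$. Cor. 5.4(i), with $\Phi=\mathrm{id}$, forces
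$$\lambda\le\frac{C}{m^{-1/2}+a^2/(\alpha m)}.\qquad∎$$
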